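# Approximation Thresholds for the Generalized Hop-Constrained Minimum Spanning Tree Problem on the Line and in General Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well the generalized hop-constrained minimum spanning tree problem (GHMSTP) with $K$ clusters can be approximated when the hop limit is part of the input and must be met exactly. For points on the real line, the problem is polynomially solvable if either the clusters or the hop limit are dropped. When both are present, we give a randomized polynomial-time algorithm with ratio $O(\log^{3/2}K\,\log\log K)$. We also prove a lower bound of $\Omega(\log^{3/2}K/\sqrt{\log\log K})$, assuming that NP has no randomized quasi-polynomial-time algorithms. For arbitrary metric costs we reduce the GHMSTP, with constant loss, to the group asymmetric traveling salesman problem. A recent algorithm for the latter then gives ratio $O(\log^2K)$ in polynomial time. Under the same assumption, the optimal exponent of $\log K$ is therefore $3/2$ on the line and $2$ in general metrics.

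**Keywords.** Approximation algorithms, Hardness of approximation, Generalized network design, Hop-constraints, Layered graph

## 1 Introduction

In generalized network design the nodes of a graph are partitioned into clusters, and one representative of every cluster has to be connected. The basic example is the generalized minimum spanning tree problem (GMSTP) [20]. A second line of research bounds the number of edges between a root and every other node in order to control delay. Its basic example is the hop-constrained minimum spanning tree problem (HMSTP), which Gouveia et al. [13] model as a Steiner arborescence problem on a layered graph.

Leitner [18] combined both requirements in the *generalized hop-constrained minimum spanning tree problem (GHMSTP)* and compared layered graph formulations for it. An instance consists of a graph with $n$ nodes and edge costs $c\ge0$, a partition of its node set $V$ into clusters $V_1,\dots,V_K$, and a hop limit $H$. We seek a cheapest tree that contains exactly one node of every cluster and has depth at most $H$ when rooted at its node in $V_1$. In a *metric instance* the graph is complete and $c$ satisfies the triangle inequality. In a *line instance* the nodes are, in addition, points of the real line, not necessarily distinct, and $c$ is their distance.

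The metric HMSTP has an $O(\log n)$-approximation [1]. The metric GMSTP is equivalent to the group Steiner tree problem up to a factor of two. It therefore has no $\log^{2-\varepsilon}K$-approximation unless NP has randomized quasi-polynomial-time algorithms [17]. Ratio $O(\log^2K)$ was recently attained for it in polynomial time by Belgi and Nutov [4], building on Hajiaghayi and Yun [16].

With a hop limit, directed Steiner tree algorithms can be applied to the layered graph of a metric instance. They give ratio $O(K^\varepsilon)$ in polynomial time [6] and $O(\log^2K/\log\log K)$ in quasi-polynomial time [14]. Hop-constrained tree embeddings give polylogarithmic ratios for group Steiner trees with arbitrary costs, but exceed the hop limit [15].

On the line both parent problems are easy. The GMSTP asks for a shortest interval meeting all clusters, and the HMSTP is solved by the dynamic program of Böhm et al. [5]. Any hardness of line instances must thus come from the interaction of clusters and hops.

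**Scientific contribution** We determine the effect of this interaction up to powers of $\log\log K$. Both algorithms below respect the hop limit.

a) Line instances admit a randomized polynomial-time $O(\log^{3/2}K\,\log\log K)$-approximation (Section 3).

b) Metric instances admit a deterministic polynomial-time $O(\log^2K)$-approximation (Section 4). This result uses [4] as a subroutine. Its exponent is optimal under the assumption of [17].

c) For some constant $\gamma>0$, line instances admit no polynomial-time approximation with ratio $\gamma\log^{3/2}K/\sqrt{\log\log K}$, unless NP has randomized quasi-polynomial-time algorithms (Section 5).

Several ingredients have earlier sources. The counting argument in Section 3 is a variant of the binomial trade-off between depth and load of Dinitz et al. [7]. Section 4 uses telescoping ratios of ball sizes, as do Bartal and Mendel [3] and Hajiaghayi and Yun [16]. The random clusters of Section 5 adapt those of Halperin and Krauthgamer [17]. Their analysis does not carry over, since extra nodes on one layer of a line instance make the next layer cheaper. We replace it by an argument inspired by extremal length [8] and by the relation between percolation and capacity [19].

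**Notation** We write $h=H-1$. Since the case $H=1$ is polynomially solvable [18], we assume $2\le H\le K$. The symbol $\log$ denotes the binary logarithm, and logarithms in asymptotic bounds are taken to be at least one. The length of an interval $I$ is $|I|$, and $\operatorname{dist}$ is the minimum distance between two sets. Finally, $L=\lceil\log(2K^2)\rceil$.

## 2 Backbone Trees

Both algorithms try every root $r\in V_1$, so we regard $r$ as fixed. Let $R=\max_i\operatorname{dist}(r,V_i)$, which we may assume to be positive. The optimal cost lies between $R$ and $KR$. We delete all nodes farther than $KR$ from $r$ and take $R/K$ as the unit of length.

In a line instance we then put $r$ at $0$ and round all positions to the nearest integer. In a general metric instance we replace each edge cost $c_e$ by $\max\{1,\lceil c_e\rceil\}$, which preserves the triangle inequality. The cost of a feasible solution changes by at most $K$ units, so rounding affects ratios only by a constant factor. All distances are now integers of size at most $2^L$. We denote the optimal cost of the rounded instance by $W$. It satisfies $K\le W\le K^2$.

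A *backbone* is a tree rooted at $r$ whose nodes are arbitrary points of the metric space, with repetitions allowed. For line instances this space is the whole line. The *value* of a backbone $T$ is its length plus its *assignment cost* $\sum_{i\ge2}\operatorname{dist}(V_i,T)$.

Let $T^*$ be the backbone formed by the nodes of depth at most $h$ in an optimal solution. It has at most $K$ nodes, and its length and assignment cost are each at most $W$. The converse is a standard removal of Steiner points, cf. [9].

**Lemma 2.1.** *A backbone of depth $d$ can be converted in polynomial time into a tree rooted at $r$ that has exactly one node per cluster, depth at most $d+1$, and cost at most twice the value of the backbone.*

*Proof.* Attach a nearest node of each cluster $V_i$, $i\ge2$, as a new leaf, and repeatedly delete all other leaves. For each inner node other than the root, choose a child on a shortest downward path to a leaf. This partitions the non-root nodes into paths. Let $f(u)$ be the leaf that ends the path of $u$, and let $f(r)=r$.

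If the path ending in leaf $v$ hangs from node $u$, join $v$ to $f(u)$. This edge costs at most twice the length of the tree path from $u$ to $v$, and these tree paths are edge-disjoint. By induction, the new depth of $v$ is at most the old depth of the top node of its path. □

## 3 Layered Grid Models

This section treats line instances. We replace long stretches of $T^*$ by regular grids that are bought as a whole. Only $O(\sqrt{\log K})$ decisions then remain on each path from the root.

**Theorem 3.1.** *For line instances, a feasible solution of expected cost $O(\log^{3/2}K\,\log\log K)$ times the optimum can be computed in randomized polynomial time.*

If $H\ge\log K$, choose a node in $[-K,K]$ from each cluster $V_i$, $i\ge2$, and attach a balanced binary search tree on these nodes to $r$. It has $\lceil\log K\rceil\le H$ levels, each of length at most $2K\le2W$. Hence we may assume $h<L$. Since the backbone $\{r\}$ can be tried separately, we also assume that $T^*$ has positive length. Put $D=\lceil\sqrt L\rceil$ and $\Lambda_k=2^kh$ for $0\le k\le D$.

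### 3.1 Components

A *component* $g$ is a tree whose nodes have integer positions and layers in $\{0,\dots,h\}$. Its top node has position $p=p(g)$ and layer $t=t(g)$. It also has a *unit* $\rho=\rho(g)\in\{1,2,4,\dots\}$ that divides $p$. There are two kinds of components.

A *point* consists of its top node only.

For a *grid of type* $k$, let $b_s$ be the least power of two with $b_s\ge12\Lambda_k/s$. Put $\rho_0=2\rho$ and $\rho_s=\max\{1,\rho_{s-1}/b_s\}$. On each layer $t+s\le h$, the grid contains all elements of $p+\rho_s\mathbb Z$ in $[p,p+2\rho)$. For $s\ge1$, each of them is joined to a nearest node of the preceding layer.

The edges entering layer $t+s$ have total length at most $2\rho b_s\le48\rho\Lambda_k/s$. Hence the grid has length

$$O(\rho\Lambda_k\log h).\tag{1}$$

The distance from any integer in $[p,p+2\rho)$ to layer $t+s$ of the grid is at most

$$\rho_s-1\le2\rho\prod_{i=1}^s\frac{i}{12\Lambda_k}.\tag{2}$$

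A *root component* is obtained from a grid of type $0$ with $t=0$ and $0\in[p,p+2\rho)$ by moving its top node to $0$. Bounds (1) and (2) remain valid.

A *component tree* is a tree of components, rooted at a root component, in which $t(\cdot)$ increases strictly from parent to child. The *link* from $g$ to a child $g'$ joins $p(g')$ to a nearest node of $g$ whose layer is smaller than $t(g')$. Components and links together form a backbone of depth at most $h$.

**Lemma 3.2.** *There is a component tree of height at most $4D$ with the following properties:*

*(i) It has at most $K$ leaves. They are points, and their positions are those of the nodes of $T^*$.*

*(ii) Its links have total length $O(W)$.*

*(iii) Its non-root grids have total length $O(W\log h)$, and its root component has length $O(Wh\log h)$.*

*Proof.* Let $S_t$ be the set of positions of the nodes of depth at most $t$ in $T^*$. Form a tree $T$ on the pairs $(x,t)$ with $x\in S_t$ and $0\le t\le h$. The parent of $(x,t)$ is $(y,t-1)$, where $y$ is the nearest element of $S_{t-1}$ and ties are broken to the left. The length of $T$ is at most $W$.

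Let $I(u)$ be the smallest interval containing the positions of $u$ and its descendants. Each parent map is monotone and fixes $S_{t-1}$. Hence $I(u)$ and $I(v)$ are disjoint unless one of $u,v$ is an ancestor of the other. Delete all proper descendants of nodes with $|I(u)|=0$. The leaves then correspond to the elements of $S_h$.

*Loads.* Let $j(u)$ be the number of siblings that lie beyond $u$ as seen from its parent. Put $j(u)=0$ if $u$ is the root or has the position of its parent. By disjointness, the edges leading to these siblings cover $I(u)$. Let $\lambda(u)$ be the sum of $j(\cdot)$ along the path from the root to $u$. Then every point of $I(u)$ is covered by at least $\lambda(u)$ edges of $T$.

At most three siblings share a value of $j$. Consequently, the number of descendants $v$ that lie $s$ layers below a given node and satisfy $\lambda(v)<\Lambda_k$ is at most

$$3^s\binom{\Lambda_k+s}{s}\le\prod_{i=1}^s\frac{6\Lambda_k}{i}.\tag{3}$$

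Here we used $s\le h\le\Lambda_k$.

*Phases.* The *phase* of $u$ is the least $k<D$ with $\lambda(u)<\Lambda_k$, or $D$ if there is none. A *head* is the root or a node whose phase exceeds that of its parent. Every node belongs to the last head on its path from the root.

The heads of phase $k\ge1$ have disjoint intervals, and each of these is covered at least $\Lambda_k/2$ times. If $F(x)$ is the number of edges covering $x$, then

$$\sum_{k\ge1}\ \sum_{u\text{ head of phase }k}\Lambda_k|I(u)|\le\int\sum_{k:\,\Lambda_k\le2F(x)}\Lambda_k\,dx\le4W.\tag{4}$$

*Construction.* For each head $u$ of phase $k$ that is not a leaf, create a grid of type $k$ with its top node on the layer of $u$. Choose $|I(u)|\le\rho<2|I(u)|$ and $p=\rho\lfloor\min I(u)/\rho\rfloor$, so that $I(u)\subseteq[p,p+2\rho)$. The grid of the root becomes the root component and replaces the root. Every other grid is linked to the parent of its head.

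Every non-root node $v$ of $T$ becomes a point. Suppose $v$ lies $s$ layers below its head. It keeps its parent if $s=0$, or if its phase is $0$ or $D$ and $s\le D$. Otherwise it is linked to the grid of its head. Finally, delete all components whose subtree contains no leaf of $T$.

A path from the root now contains at most $D+1$ components of each of the phases $0$ and $D$, and at most two of every other phase. This gives the height bound. Property (i) is clear, and (iii) follows from (1), (4) and the fact that the interval of the root has length at most $W$.

*Links.* The retained edges and the links into grids have total length $O(W)$ by (4). Consider a grid of type $k<D$ and the points $s$ layers below its head that are newly linked to it. By (3), and by (2) with $s-1$ in place of $s$, their links have total length at most $24\rho\Lambda_k2^{-s}$.

For $0<k<D$, these terms sum to $O(W)$ by (4). For $k=0$ only $s>D$ occurs, and the sum is $O(Wh2^{-D})=O(W)$ because $h\le D^2$. For $k=D$ we have $\rho_0\le2^{L+1}$ and $b_s\ge12\cdot2^D$. The grid therefore has spacing one after $D$ layers, and the new links have length zero. This proves (ii). □

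### 3.2 A Model of Polynomial Size

There are too many sequences of $4D$ components to list them all. We therefore show that the position of a component can be described briefly relative to that of its child. The *spread* of a link from a non-root component $g$ to $g'$ is

$$1+|p(g)-p(g')|/\rho(g).$$

Links leaving the root component have spread one. Put $J=1+\lfloor\log(1+\log K)\rfloor$ and $\Gamma=(28J)^{4D}K^2=O(K^3)$.

**Lemma 3.3.** *If the bound in Lemma 3.2(ii) is relaxed to $O(JW)$, we can also require that all positions and units have absolute value at most $2^{L+2}$, and that the product of the spreads along each path from the root is at most $\Gamma$.*

*Proof.* Start from the tree constructed above, and let $\nu(g)$ be the number of leaves in the subtree of $g$. For each point $g$ that is not a leaf, classify its children $g'$ by the value of $\lfloor\log\log(2\nu(g)/\nu(g'))\rfloor$. There are at most $J$ classes. Since the values $\nu(g')$ sum to $\nu(g)$, the class of $g'$ has at most $(2\nu(g)/\nu(g'))^2$ members.

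Replace $g$ by one copy for each nonempty class. Each copy receives all copies of the children in its class. The links now have total length $C_0=O(JW)$. A copy of $g$ that has a copy of $g'$ as a child has at most $4J(\nu(g)/\nu(g'))^2$ children.

Next process the non-leaf points from the bottom up. Let $d(g)$ be the number of children of $g$, and let $\mu(g)$ be the mean distance from its old position to their new positions. Take as $\rho(g)$ the largest power of two not exceeding $\max\{1,\mu(g)/2\}$. Round the position of $g$ down to a multiple of $\rho(g)$. This moves $g$ by at most $\mu(g)/2$. Grids and leaves are not moved, and leaves have unit one.

Let $E=\sum_gd(g)\mu(g)$. The total displacement is at most $E/2$. Thus $E\le C_0+E/2$, that is, $E\le2C_0$. The links leaving points now have total length at most $3E/2$, and the other links at most $C_0+E/2$. The sum is $O(JW)$.

By induction from the leaves, a copy of a node $v$ of $T$ moves by at most $2|I(v)|$. Indeed, its children are copies of children of $v$, or grids of such children, so their new positions are within $3|I(v)|$ of $v$. This gives the bounds on positions and units. It also shows that links leaving a non-root grid have spread at most $5$.

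A link leaving a point $g$ has length at most $(d(g)+\frac12)\mu(g)$, and $\rho(g)\ge\mu(g)/4$. Its spread is therefore at most $7d(g)\le28J(\nu(g)/\nu(g'))^2$, with $\nu$ evaluated before copying. These ratios telescope along a path, which gives the bound $\Gamma$. □

We use the rounding algorithm of Garg et al. [12] in the following form, see also [22]. Given an edge-weighted rooted tree of height $d$ and at most $K$ groups of nodes, it finds in polynomial time a rooted subtree that meets every group and has expected cost $O(d\log K)$ times the optimum.

*Proof of Theorem 3.1.* Try each of the $O(L)$ root components $g_0$ with unit at most $2^{L+2}$. Consider all sequences $(g_0,\dots,g_d)$, $d\le4D$, that have strictly increasing layers and satisfy the bounds of Lemma 3.3 on positions, units and spreads. They form a tree under extension.

This tree has polynomial size. There are $L^{O(D)}=K^{o(1)}$ choices for all kinds, types, layers and units, and for the spreads rounded up to powers of two. There are $O(K^2)$ choices for $p(g_d)$. Since $p(g_i)$ is a multiple of $\rho(g_i)$, working backwards leaves at most $4^d\Gamma$ choices for the other positions.

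Give the edge that appends $g_d$ the length of its link plus the length of $g_d$. To each sequence ending in a point $g$, attach one leaf for every $i\ge2$. This leaf has cost $\operatorname{dist}(p(g),V_i)$ and belongs to group $i$.

By Lemmas 3.2 and 3.3, some subtree meets all groups at cost $O(W\log\log K)$. Rounding loses a factor $O(D\log K)$. The result defines a backbone of depth at most $h$ whose value is at most its cost plus the length of $g_0$. The latter is paid only once and is $O(W\log K\log\log K)$ for the correct choice. Lemma 2.1 completes the proof. □

## 4 Layered Certificate Graph Models

We now consider arbitrary metric instances. The *group asymmetric traveling salesman problem* asks for a shortest closed walk through a given node of a digraph with nonnegative arc lengths that meets each of $g$ node sets. Belgi and Nutov [4, Corollary 9] give a deterministic polynomial-time $O(\log^2g)$-approximation for it.

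**Theorem 4.1.** *For metric instances, a feasible solution of cost $O(\log^2K)$ times the optimum can be computed in deterministic polynomial time.*

A walk in the usual layered graph cannot describe a tree, since it does not remember the ancestors to which it may return. We show that polynomially many states provide enough memory to lose only a constant factor. Let $B(v,\varrho)\subseteq V$ denote the closed ball of radius $\varrho$ around $v$.

**Lemma 4.2.** *For $0\le j\le L$ and $u,v\in V$, one can compute nodes $z_j(u)$ and nonempty sets $Z_j(v)$ in polynomial time such that:*

*(i) $c(u,z_j(u))\le3\cdot2^j$.*

*(ii) $z_j(u)\in Z_j(v)$ whenever $c(u,v)\le2^j$.*

*(iii) $\prod_j|Z_j(v)|\le n^3$.*

*Proof.* Scan the nodes by nonincreasing $|B(\cdot,2^j)|$. Select a node if its distance to every previously selected node exceeds $2^{j+1}$. Given $u$, choose $u'\in B(u,2^j)$ with the largest ball of radius $2^j$. Let $z_j(u)$ be a selected node within $2^{j+1}$ of $u'$ whose ball is at least as large.

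Let $Z_j(v)$ consist of the selected nodes $z\in B(v,4\cdot2^j)$ with $|B(z,2^j)|\ge|B(v,2^j)|$. Then (i) and (ii) hold. The balls of the selected nodes are disjoint, so $|Z_j(v)|\le|B(v,2^{j+3})|/|B(v,2^j)|$. Multiplying over $j$ gives (iii). □

If $h<4(L+2)$, put $\beta=1$ and $h'=h$. Otherwise let $\beta$ be the largest power of two not exceeding $h/(2L+4)$, and put $h'=\lfloor3h/2\rfloor$. In both cases $h'/\beta=O(L)$.

A *certificate* is a triple $(z,\varrho,t)$ with $z\in V$, radius $\varrho\in\{0\}\cup\{9\cdot2^j:0\le j\le L\}$ and layer $t\in\{0,\dots,h'\}$. It asserts that the backbone built so far has a node of depth at most $t$ within distance $\varrho$ of $z$.

A *stack* is a possibly empty sequence of certificates $(z_i,9\cdot2^{j_i},t_i)$ such that:

- The $j_i$ are strictly decreasing and the $t_i$ are nondecreasing.
- For some $v\in V$, we have $z_i\in Z_{j_i}(v)$ for all $i$.
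- There are integers $e_i\ge0$ with $\sum_ie_i\le2L+1$ such that $t_i$ is a multiple of $\beta2^{-e_i}$.

There are $2^{O(L)}$ choices for the $j_i$, the $e_i$, the monotone sequence $\lfloor t_i/\beta\rfloor$, and the remainders of the $t_i$ modulo $\beta$. By Lemma 4.2 there are at most $n^4$ choices for the $z_i$. Thus all stacks can be listed in polynomial time.

A *state* is a set consisting of a stack and one arbitrary certificate. The initial state is $\{(r,0,0)\}$. From a certificate $(z,\varrho,t)$ we may derive:

- **Relaxation:** $(z',\varrho',t')$ at cost zero, if $c(z,z')+\varrho\le\varrho'$ and $t\le t'$.
- **Extension:** $(z',0,t+1)$ at cost $c(z,z')+\varrho$, if $t<h'$.

The *certificate graph* has a node for each state. It has an arc from $X$ to $X'$ whenever $X'\subseteq X\cup\{\xi\}$ for a certificate $\xi$ derived from a member of $X$. The arc has the cost of this derivation. Every state also has a free arc to the initial state.

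Finally, for each state containing a certificate $(z,0,t)$ and each $i\ge2$, add a pendant node belonging to group $i$. It is entered from that state at cost $\operatorname{dist}(z,V_i)$, and the return arc is free.

**Lemma 4.3.** *The following statements hold for closed walks through the initial state that meet all groups:*

*(i) Each such walk yields a backbone of depth at most $h'$ whose value is at most the cost of the walk.*

*(ii) There is such a walk of cost at most $52W$.*

*Proof.* For (i), follow the walk. At each extension, attach a new node at $z'$ to a node witnessing $(z,\varrho,t)$. All certificates remain true, and the pendant arcs pay for the assignment cost.

For (ii), partition $T^*$ into paths by continuing at each node along a longest downward path. For a path $P$ not containing the root, let $\ell(P)\ge1$ be its length including the entering edge. Its *scale* is $j(P)=\lceil\log\ell(P)\rceil\le L$. These paths satisfy $\sum_P2^{j(P)}\le2W$. Give the root path infinite scale. Scales do not increase downwards.

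Rehang the top of each non-root path $P$ from its lowest ancestor $a(P)$ that lies on a path of larger scale. Originally, the child of $a(P)$ towards $P$ starts a path of scale $j(P)$. Hence all nodes in the subtree of $P$ are within distance $2^{j(P)}$ of $a(P)$. Depths have not increased, and scales now decrease strictly. Thus at most $L+2$ paths are met on the way from the root to any node.

Let $\nu(P)$ be the number of nodes in the new subtree of $P$. If $P$ hangs from a node of $Q$, put $e(P)=\lceil\log(\nu(Q)/\nu(P))\rceil$. Then

$$\sum_{P\text{ hanging from }Q}\beta2^{-e(P)}\le\beta.\tag{5}$$

We traverse the tree with a stack and a current certificate, starting from $(r,0,0)$. On reaching a node $u$, the current certificate has the form $(u,0,t)$. We handle the paths $P$ hanging from $u$ by nondecreasing scale $j=j(P)$:

1. Relax the current certificate to $(z_j(u),9\cdot2^j,t')$, where $t'$ is its layer rounded up to a multiple of $\beta2^{-e(P)}$.
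2. Push this certificate onto the stack and extend it to the top node of $P$.
3. Traverse $P$ recursively. Then pop the stack and make the popped certificate current.

Afterwards we extend the current certificate to the next node on the path of $u$, if there is one.

Step 1 is valid by Lemma 4.2(i). In particular, when the scale grows from $j$ to $j'>j$, we have $12\cdot2^j+3\cdot2^{j'}\le9\cdot2^{j'}$. If $\beta=1$, rounding changes no layer. Otherwise (5) shows that all layers are at most $h+(L+2)\beta\le h'$.

The stored sequence is always a stack. The current node serves as $v$ by Lemma 4.2(ii), and the numbers $e(P)$ sum to at most $\log K+L+1$ by telescoping.

The extension in step 2 costs at most $13\cdot2^{j(P)}$. The extension to the next node costs the corresponding edge of $T^*$, plus at most $12\cdot2^{j(P)}$ for the last path $P$ handled at $u$, if any. The total is at most $W+25\cdot2W$. Visiting the pendant nodes adds at most $W$. □

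*Proof of Theorem 4.1.* Apply [4] to the certificate graph, followed by Lemmas 4.3 and 2.1. We obtain a tree with one node per cluster, cost $O(W\log^2K)$ and depth at most $h'+1$. If $h'=h$, it is feasible.

Otherwise partition it into paths by always continuing with a child that has the largest subtree. On each path $v_0,v_1,\dots$, reattach $v_{2i}$ to $v_{2i-2}$ for $i\ge1$. This at most doubles the cost. A path from the root changes between these paths at most $\log K$ times. The new depth is therefore at most

$$\frac{h'+1}2+\log K+\frac12\le\frac{3h}4+\log K+1\le H.\qquad\square$$

## 5 Hardness of Approximation

**Theorem 5.1.** *There is a constant $\gamma>0$ with the following property. Suppose a randomized algorithm approximates line instances within $\gamma\log^{3/2}K/\sqrt{\log\log K}$ for all large $K$.*

*(i) If it runs in polynomial time, then $\mathrm{NP}\subseteq\mathrm{BPTIME}(N^{O(\log N\log\log N)})$.*

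*(ii) If it runs in quasi-polynomial time, then $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\operatorname{polylog}N})$.*

### 5.1 Construction of the Instances

A *label cover* instance is a bipartite graph with a map $\pi_e:\{1,\dots,\sigma\}\to\{1,\dots,\sigma\}$ for each edge $e=(u,v)$. A labeling $A$ satisfies $e$ if $\pi_e(A(u))=A(v)$. We use the following consequence of the PCP theorem and parallel repetition [2, 10, 21].

*Given a 3SAT formula of size $N$ and $0<\delta<1/2$, one can construct in time $N^{O(\log(1/\delta))}$ a label cover instance on a regular graph with $m$ vertices and $2\le\sigma\le\delta^{-O(1)}$ labels. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a $\delta$ fraction of them.*

The usual construction gives a biregular graph. Replacing each vertex by as many copies as the opposite side has vertices, and each edge by all edges between the copies, makes it regular without changing its value. A uniformly random edge then contains any given vertex with probability $2/m$.

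For large $N$ we set

$$h=\lceil\log N\rceil,\qquad q=h^2\lceil\log h\rceil,\qquad\delta=\frac1{256q^2},\qquad M=2^hm.$$

*Cells and blocks.* The only *cell* of level $0$ is $[0,1]$. For $i<h$, each cell of level $i$ is cut into $2^h\sigma^i$ equal *blocks* of level $i$. Each of these blocks is cut into $m\sigma$ equal cells of level $i+1$, marked by the pairs $(u,a)$ of a vertex and a label. A cell of level $h$ is a single block, and its left endpoint is a *site*. The length $\ell_i$ of a cell of level $i$ satisfies

$$\ell_{i-1}/\ell_i=M\sigma^i.\tag{6}$$

There are $n_0=1/\ell_h$ sites.

*Samples.* A *sample* of a cell is a random nonempty set of sites. On level $h$ it consists of the site of the cell. On a level $i<h$ it is drawn as follows:

1. Choose a block of the cell and an edge $e=(u,v)$, both uniformly at random.
2. For each label $b$, toss a fair coin. Depending on the outcome, choose in this block either the cell $(v,b)$ or all cells $(u,a)$ with $\pi_e(a)=b$.
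3. Take the union of independent samples of the chosen cells.

*The instance.* The root cluster is a single node at $-1$, and $H=h+1$. Draw $8\cdot64^q(n_0+2)$ independent samples of $[0,1]$. For each sample create $qh^2Mn_0$ clusters, each with its own node at every site of the sample.

We have $\log\sigma=O(\log h)$ and $\log m=O(h\log h)$, so (6) gives $\log n_0=O(q)$. Hence $\log K=\Theta(q)$, and the construction takes time $2^{O(q)}$.

**Lemma 5.2.** *If the formula is satisfiable, the optimal cost is at most $3hM$.*

*Proof.* Let $A$ satisfy all edges. Select $[0,1]$, and recursively select all cells $(u,A(u))$ in all blocks of a selected cell. A sample of a selected cell of level less than $h$ always chooses a selected subcell, whatever the coin for $b=A(v)$ shows. Thus every cluster has a node at the site of a selected cell.

Put a backbone node at the left endpoint of each selected cell of level $i\ge1$. Join it to the node of its parent cell, or to the root if $i=1$. There are $\sigma^{-i}/\ell_i$ selected cells on level $i$. By (6), level $1$ costs at most $2M$ and every other level at most $M$. The assignment cost is zero, so Lemma 2.1 gives a solution of cost at most $2(h+1)M\le3hM$. □

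### 5.2 Sets That Meet Almost All Samples

Assume now that the formula is unsatisfiable, and fix a set $Y$ of sites. For a cell $C$, let $p(C)$ be the probability that its sample meets $Y$. For a block $B$ of $C$, let $p(B)$ be this probability conditioned on the choice of $B$. Then $p(C)$ is the average of $p(B)$ over the blocks of $C$.

The *children* of a block are the blocks of the next level inside it. A block of level $i$ has *weight* $w(B)=\sigma^i|B|$. The children of $B$ that lie in any one cell thus have total weight $w(B)/m$.

Fix a block $B$ of level less than $h$, and write $p_{u,a}$ for the probability of its cell $(u,a)$. For an edge $e=(u,v)$ put

$$s_e=\frac12\sum_a(p_{u,a}+p_{v,a}),\qquad X_e=\sum_ap_{u,a}\,p_{v,\pi_e(a)}.$$

For a uniformly random edge and every $\tau>0$ we have

$$\mathbb E\big[X_e\mathbf 1_{\{s_e\le\tau\}}\big]\le4\tau^2\delta.\tag{7}$$

To see this, label the vertices independently, giving a vertex $u$ with $\sum_ap_{u,a}\le2\tau$ the label $a$ with probability at least $p_{u,a}/(2\tau)$. An edge with $s_e\le\tau$ is then satisfied with probability at least $X_e/(4\tau^2)$.

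Let $P_e$ be the probability of meeting $Y$ given $B$ and $e$. Put $\alpha_b=1-\prod_{a:\pi_e(a)=b}(1-p_{u,a})$ and $\alpha'_b=p_{v,b}$. Then

$$1-P_e=\prod_b\Big(1-\frac{\alpha_b+\alpha_b'}2\Big),\qquad\sum_b\frac{\alpha_b+\alpha'_b}2\le s_e,\qquad\sum_b\alpha_b\alpha'_b\le X_e.\tag{8}$$

Define $\psi(p)=p+p^2/2$ and $\chi(p)=p+2p^2/5$. The difference between these two functions measures the loss on each level.

**Lemma 5.3.** *Every block $B$ of level less than $h$ satisfies*

$$w(B)\,\psi(p(B))\le\Big(1+\frac1h\Big)\sum_{B'\text{ child of }B}w(B')\,\chi(p(B')).$$

*Proof.* Put $G=\frac1m\sum_{u,a}\chi(p_{u,a})$. Since $\chi$ is convex, it suffices to show $\psi(p(B))\le(1+1/h)G$. For $e=(u,v)$ let

$$G_e=\frac12\sum_a\big(\chi(p_{u,a})+\chi(p_{v,a})\big),\qquad Q_e=1-\prod_a\Big(1-\frac{p_{u,a}}2\Big)\Big(1-\frac{p_{v,a}}2\Big).$$

Then $\mathbb E\,G_e=G$ and $P_e\le s_e\le G_e$. If $G<1/h$, the claim follows from $\psi(p(B))\le G(1+G/2)$. Assume therefore $G\ge1/h$.

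The factor for $b$ in (8) equals $(1-\alpha_b/2)(1-\alpha'_b/2)-\alpha_b\alpha'_b/4$. Moreover,

$$1-\frac{\alpha_b}2\ge\prod_{a:\pi_e(a)=b}\Big(1-\frac{p_{u,a}}2\Big),$$

by repeated use of $(1+xy)/2\ge(1+x)(1+y)/4$ for $x,y\in[0,1]$. All factors lie in $[0,1]$, so $P_e\le Q_e+X_e/4$.

On $[0,1/2]$ we have $-\ln(1-x)\le x+4x^2/5$. Hence $\psi(Q_e)\le-\ln(1-Q_e)\le G_e$. Since $0\le\psi'\le2$ on $[0,1]$, we obtain $\psi(P_e)\le G_e+X_e/2$. If $s_e>3/2$, the error term can be dropped, because then $\psi(P_e)\le3/2<G_e$. Convexity of $\psi$ and (7) now give

$$\psi(p(B))\le\mathbb E\,\psi(P_e)\le G+\tfrac92\delta\le(1+1/h)G.\qquad\square$$

A *chain* is a sequence of blocks $B_0\supset B_1\supset\dots\supset B_h$, one from each level. A nonnegative function $x$ on the blocks of levels $1,\dots,h$ is *admissible for $Y$* if $\sum_{i=1}^hx(B_i)\ge1$ for every chain whose site belongs to $Y$. Its *energy* is $\mathcal E(x)=\sum_Bw(B)x(B)^2$.

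**Lemma 5.4.** *If a sample of $[0,1]$ misses $Y$ with probability less than $\exp(-4q)/8$, then every function admissible for $Y$ has energy at least $q/250$.*

*Proof.* Consider a block $B$ of level $0$ with $\mathbb E\,s_e\le q$. Then $s_e\le2q$ with probability at least $1/2$. By (7), the event that $s_e\le2q$ and $X_e>1/4$ has probability at most $64q^2\delta=1/4$. Hence, with probability at least $1/4$, both $s_e\le2q$ and $X_e\le1/4$ hold.

In that case $\min\{\alpha_b,\alpha'_b\}\le1/2$ for all $b$. Since $1-y\ge\exp(-2y)$ on $[0,3/4]$, (8) yields $1-P_e\ge\exp(-4q)$. Thus $1-p(B)\ge\exp(-4q)/4$.

By hypothesis, at least half of the blocks of level $0$ must therefore have $\mathbb E\,s_e>q$. The blocks of level $0$ have equal weights summing to one, so

$$\sum_{B\text{ of level }1}w(B)p(B)\ge q/2.\tag{9}$$

Let $x$ be admissible. Along each chain put $\varphi(B_i)=\max\{0,\,1-\sum_{j=1}^ix(B_j)\}$. Summing over the blocks of level $i$, define

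$$\Phi_i=\sum_Bw(B)\psi(p(B))\varphi(B)^2,\qquad\mathcal E_i=\sum_Bw(B)x(B)^2.$$

Admissibility gives $\Phi_h=0$. For $p\in[0,1]$ and $y,z\ge0$ we have

$$\chi(p)(y+z)^2\le\psi(p)y^2+21z^2,$$

because $\chi(p)\le1.4p$ and $2.8\,pyz\le p^2y^2/10+19.6z^2$. Every child $B'$ of $B$ satisfies $\varphi(B)\le\varphi(B')+x(B')$. Lemma 5.3 therefore gives

$$\Phi_i\le(1+1/h)(\Phi_{i+1}+21\,\mathcal E_{i+1}),$$

and so $\Phi_1\le58\sum_{i\ge2}\mathcal E_i$.

On level $1$ we have $1\le2\varphi(B)^2+2x(B)^2$. Together with (9), this gives $q/2\le2\Phi_1+2\mathcal E_1\le116\,\mathcal E(x)$. □

### 5.3 From Trees to Admissible Functions

The next lemma is where the hop limit and the geometry of the line enter. It applies to every tree, whether or not the tree follows the subdivision into cells.

**Lemma 5.5.** *Consider a tree of length $U$ on the line, rooted at $-1$. Let $S_i$ be the set of positions of its nodes of depth at most $i$, and let $Y$ be the set of sites at distance less than $\ell_h$ from $S_h$. Then some function admissible for $Y$ has energy at most $200\,U/(h^2M)$.*

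*Proof.* For a block $B$ of level $i$, put $R(B)=|B|+\operatorname{dist}(B,S_i)$. Call $B$ *near* if $\operatorname{dist}(B,S_i)<|B|$, and *far* otherwise. If a block $B'$ of level $i\ge1$ has a far parent $B$, put

$$\kappa(B')=\frac{R(B)}{M\sigma^iR(B')},\qquad x(B')=\frac2h\max\{0,\,1+\ln\kappa(B')\}.$$

If its parent is near, put $\kappa(B')=x(B')=0$.

*Admissibility.* Consider a chain whose site lies in $Y$. The block $B_0$ is far and has $R(B_0)\ge1$, while $B_h$ is near. Let $B_i$ be the first near block. By (6),

$$\prod_{j=1}^i\kappa(B_j)=\frac{R(B_0)\,\ell_i}{R(B_i)}\ge\frac{\ell_i}{2|B_i|}.$$

The right-hand side is $1/2$ if $i=h$, and at least $2^{h-1}$ if $i<h$. In both cases $\sum_{j=1}^i(1+\ln\kappa(B_j))\ge h/2$. Hence $x$ is admissible.

*Energy.* Let $U_i$ be the total length of the edges entering nodes of depth $i$. Fix $\lambda\ge\exp(-1)$ and put $\theta=\lambda M\sigma^i\ge4$. Let $B'$ be a block of level $i$ with $\kappa(B')\ge\lambda$. Let $B$ be its parent and $y$ an element of $S_i$ nearest to $B'$. Since $B$ is far,

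$$\operatorname{dist}(y,S_{i-1})\ge R(B)/2-R(B')\ge\theta R(B')/4.$$

Thus $y$ is the position of a node of depth exactly $i$, whose entering edge has some length $d\ge\theta R(B')/4$. All of $B'$ lies within distance $R(B')\le4d/\theta$ of $y$.

The blocks of level $i$ with $\kappa\ge\lambda$ therefore have total length at most $8U_i/\theta$. Their total weight is at most $8U_i/(\lambda M)$. Integrating this bound with $\lambda=\exp(t-1)$ gives

$$\mathcal E(x)\le\frac4{h^2}\sum_i\int_0^\infty2t\,\frac{8U_i}{M}\exp(1-t)\,dt\le\frac{200\,U}{h^2M}.\qquad\square$$

*Proof of Theorem 5.1.* Consider a set of sites that a sample misses with probability at least $\exp(-4q)/8$. It meets all drawn samples with probability at most $\exp(-n_0-2)$. There are $2^{n_0}$ sets of sites. Hence, with probability at least $6/7$, every set that meets all drawn samples satisfies the hypothesis of Lemma 5.4.

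Assume that this event occurs and that the formula is unsatisfiable. Take a feasible solution of cost $U$, and define $Y$ as in Lemma 5.5.

If $Y$ misses a drawn sample, then each of the $qh^2Mn_0$ clusters of that sample is represented at distance at least $\ell_h$ from $S_h$. Each representative has its parent in $S_h$, so $U\ge qh^2M$. If $Y$ meets all drawn samples, Lemmas 5.4 and 5.5 give $U\ge qh^2M/50000$.

By Lemma 5.2, the optimal costs in the satisfiable and unsatisfiable cases are thus separated by a factor of

$$\Omega(qh)=\Omega\!\left(\frac{\log^{3/2}K}{\sqrt{\log\log K}}\right),$$

since $\log K=\Theta(q)=\Theta(h^2\log h)$. For small enough $\gamma$, the assumed algorithm decides satisfiability with bounded error. The instance has size $2^{O(q)}=N^{O(\log N\log\log N)}$, which gives both statements. □

The reduction separates optimal values. Unless the inclusion in Theorem 5.1(i) holds, every lower bound computable in polynomial time therefore loses the same factor on some line instances. This includes the linear programming relaxation of the strongest formulation $\mathrm L_x^{c,++}$ of [18].

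## 6 Conclusions

We determined the approximation exponent of the GHMSTP for two classes of costs, assuming that NP has no randomized quasi-polynomial-time algorithms. In general metrics it is $2$, as it is without a hop limit. On the line, where both parent problems are polynomially solvable, it is $3/2$. There the algorithm reduces the number of successive decisions to $O(\sqrt{\log K})$, and the hard instances show that nearly this many layers can each contribute a logarithmic loss.

A factor of $(\log\log K)^{3/2}$ remains between the bounds on the line. Both models have polynomial but large size, and we make no claim about their practical performance relative to branch-and-cut algorithms such as those of [11, 18].
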